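# Tight Deletion Rules of Optimal Accuracy for the Initial Transient Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Glynn showed that, for a positive recurrent Markov chain on a countable state space, the simulated data alone can select a tight warm-up period after which the chain is asymptotically stationary. When return times have finite variance, the error of his rule is at least of order $t^{-1/2}$, where $t$ is the run length. We modify the rule on an event of vanishing probability. For any prescribed $s(t)=o(t)$, the error becomes $o(e^{-s(t)})$ if return times have an exponential moment, and $o(s(t)^{-\kappa})$ if their tail is $O(x^{-1-\kappa})$. We also show that neither range of rates can be enlarged, even by a rule that knows the generator. For the stable M/M/1 queue, a tight rule can attain every subexponential rate and no exponential one.

## 1 Introduction

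A simulation that is run to estimate steady-state quantities usually cannot be started in equilibrium. The customary remedy is to discard an initial segment of the output, and one would like this segment to be short and the remainder to be very nearly stationary.

To make this precise, let $X=(X(u):u\ge0)$ be an irreducible, positive recurrent, continuous-time Markov chain on a countable set $S$ with at least two elements. Paths are right-continuous and non-explosive, and $\pi$ is the stationary distribution. We write $\mathrm P_x$ and $\mathrm P_\pi$ for the chain started from $x$ and from $\pi$, and $X_u=(X(u+v):v\ge0)$ for the post-$u$ process. If the run has length $t$ and the output before $T(t)$ is discarded, the error is
$$\epsilon(t)=\|\mathrm P(X_{T(t)}\in\cdot)-\mathrm P_\pi(X\in\cdot)\|,$$
where $\|\mu\|=\sup_B|\mu(B)|$. Glynn [5] asks that a detection rule satisfy four conditions:

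**a** $0\le T(t)\le t$;

**b** given $(X(u):u\le t)$, the r.v. $T(t)$ is conditionally independent of $X$;

**c** $\epsilon(t)\to0$ as $t\to\infty$;

**d** the family $(T(t):t\ge0)$ is tight.

Theorem 2 of [5] establishes a–d for a rule of Glynn and Iglehart [6] that uses no knowledge of the generator. It gives no rate in c. Discarding half of the run gives a very good rate but violates d. Our subject is how much accuracy must be given up for the sake of d.

Section 2 constructs a data-driven rule that satisfies a–d under the hypotheses of [5], and bounds its error for each $t$. Section 3 derives the rates stated in the abstract, with consequences for bias and for regenerative sequences on general state spaces. Section 4 proves matching lower bounds for all tight rules.

Throughout, $H(y)=\inf\{u\ge0:X(u)=y\}$, and $o\in S$ is a reference state used only in the analysis. Under $\mathrm P_o$, let $\tau$ be the time of the first return to $o$ after leaving it. We use the law of large numbers and central limit theorem for regenerative processes, and the cycle formula
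$$\mathrm E_\pi F(X)=\frac1{\mathrm E_o\tau}\,\mathrm E_o\int_0^\tau F(X_u)\,du \tag{1}$$
for bounded $F$; see Asmussen [1, Chapter VI]. We also put
$$K=\sup_y \mathrm P(X(0)=y)/\pi(y),$$
so that $K=1/\pi(x)$ for a start at $x$.

## 2 A Corrected Stationarity Detection Rule

For finite chains with a known number of states, stationarity can be detected exactly; see Asmussen, Glynn, and Thorisson [2], Lovász and Winkler [8], and Propp and Wilson [10]. According to [2], this is impossible over the class of all countable chains, which is why c is asymptotic. The bias-reducing properties of the Glynn–Iglehart rule are studied by Awad and Glynn [3], and another data-driven rule, MSER, is analyzed by Wang and Glynn [11].

Let $\pi_t$ be the empirical distribution of $X$ over $[0,t]$. The Glynn–Iglehart time $T^{GI}(t)$ is the first hitting time of a state drawn from $\pi_t$. Its conditional law given $X$ is therefore $\sum_y\pi_t(y)\delta_{H(y)}$, where $\delta_u$ is the unit mass at $u$.

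The drawn state is correlated with the retained path, and this limits the accuracy. Start the chain at $o$, and consider the set of paths that begin at $o$ and satisfy $\pi_t(o)>\pi(o)$. Drawing $o$ forces $T^{GI}(t)=0$, so this set shows that the error is at least
$$\mathrm E_o[\pi_t(o)-\pi(o)]^+.$$
If $\mathrm E_o\tau^2<\infty$, then $t^{1/2}(\pi_t(o)-\pi(o))$ has a normal limit. The limit is non-degenerate, because the holding time at $o$ is independent of the excursion that follows. By Fatou's lemma, the error of $T^{GI}(t)$ is at least a positive multiple of $t^{-1/2}$ for large $t$.

Our correction has three parts. First, the weight given to $H(y)$ is computed from the path after $H(y)$. Second, the same functional is subtracted, at later visits to $y$, from a uniform weight on a late interval. By the Markov property the two contributions cancel in distribution. Third, any unused probability is placed at time $t$, long after the data that determined it. Describing a random shift by a path-dependent allocation of mass is familiar from Holroyd and Peres [7] and Mörters and Redl [9], where the law of the process is known.

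Fix $t>0$ and $\eta\in(0,1/2]$, and put $n=t/4$. Define
$$\varphi_u(y)=\frac1n\int_u^{u+n}I(X(v)=y)\,dv,\qquad L_u(y)=\int_n^uI(X(v)=y)\,dv\quad(u\ge n),$$
$$g(X_u)=[\varphi_u(X(u))-2\eta]^+,\qquad m(y)=n[\varphi_0(y)-\eta]^+.$$
Here $g$ is a single path functional with values in $[0,1]$, evaluated at the shifted path. The algorithm is as follows.

1. Simulate $X$ on $[0,t]$.
2. For $n\le u\le2n$, put
$$w(u)=\begin{cases}\left[\dfrac1n-\dfrac{g(X_u)}{m(X(u))}\right]^+&\text{if }L_u(X(u))<m(X(u)),\\[2mm] 1/n&\text{otherwise,}\end{cases}$$
and form the measure
$$W(du)=\sum_{y:H(y)\le n}g(X_{H(y)})\,\delta_{H(y)}(du)+I(n\le u\le2n)\,w(u)\,du.$$
3. With $U$ uniform on $(0,1)$ and independent of $X$, return
$$T(t)=t\wedge\inf\{u\ge0:(1-\eta)W[0,u]>U\}.$$

We set $\inf\emptyset=\infty$ and $T(0)=0$. The measure $W$ is determined by the path up to time $3n$, so a and b hold.

To verify c and d, let $\eta=\eta(t)\to0$ and define
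$$T^*=\inf\Big\{u:\sum_{y:H(y)\le u}\pi(y)>U\Big\}.$$
This time is finite, and its conditional law given $X$ is $\sum_y\pi(y)\delta_{H(y)}$. As in [5], the strong Markov property shows that $X_{T^*}$ is exactly stationary. Almost surely,
$$\sum_{y:H(y)<T^*}\pi(y)<U<\sum_{y:H(y)\le T^*}\pi(y),$$
and both sums have finitely many terms. For each $y$, the law of large numbers gives $(1-\eta)g(X_{H(y)})\to\pi(y)$ a.s. as $t\to\infty$. Hence, almost surely, $T(t)=T^*$ for all large $t$.

It follows that $\epsilon(t)\le\mathrm P(T(t)\ne T^*)\to0$, which is c. Condition d follows too, since a takes care of any bounded range of $t$. If $T^{GI}(t)$ is generated from the same $U$ by inverting its conditional distribution function, the same argument shows that it also equals $T^*$ for all large $t$.

We now fix $t$ and $\eta$, assume $K<\infty$, and bound the error. Let
$$A=\{y:\pi(y)>3\eta/2\},\qquad\text{so that } |A|\le 2/(3\eta).$$
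For $y\in A$, let $m^*(y)=m(y)$ if $m(y)>0$, and $m^*(y)=1$ otherwise. Put
$$J_u(y)=\frac{I(u\ge n,\ X(u)=y,\ L_u(y)<m^*(y))}{m^*(y)}.$$
This r.v. is determined by the path up to $u$, and recurrence gives $\int_0^\infty J_u(y)\,du=1$ a.s. For bounded $G$, Fubini's theorem and the strong Markov property yield
$$\mathrm E\int_0^\infty J_u(y)g(X_u)G(X_u)\,du=\mathrm E_y[g(X)G(X)]=\mathrm E[g(X_{H(y)})G(X_{H(y)})].$$
Consequently the signed measure
$$W^*(du)=\frac1nI(n\le u\le2n)\,du+\sum_{y\in A}g(X_u)\big(\delta_{H(y)}(du)-J_u(y)\,du\big),$$
whose total absolute mass is at most $1+2|A|$, satisfies the exact identity
$$\mathrm E\int G(X_u)\,W^*(du)=\frac1n\int_n^{2n}\mathrm EG(X_u)\,du. \tag{2}$$

We compare $W$ with $W^*$ on the event
$$\Gamma=\{|\varphi_u(y)-\pi(y)|\le\eta^2/2\text{ for all }y\in S,\ 0\le u\le2n\}.$$
The following statements hold on $\Gamma$.

- If $u\le2n$ and $X(u)\notin A$, then $g(X_u)=0$.
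- If $y\in A$, then $\varphi_0(y)>\eta$. Hence $H(y)\le n$ and $m^*(y)=m(y)$.
- If $y\in A$, then $L_{2n}(y)=n\varphi_n(y)\ge n(\varphi_0(y)-\eta^2)\ge m(y)$. Hence $J_u(y)=0$ for $u\ge2n$.
- If $u\le2n$ and $X(u)=y$, then $g(X_u)\le[\varphi_0(y)+\eta^2-2\eta]^+\le m(y)/n$. Hence taking the positive part in step 2 has no effect.

Together they give $W=W^*$ on $\Gamma$. Moreover, on $\Gamma$ the values of $g(X_u)$ at any two visits to the same state during $[0,2n]$ differ by at most $\eta^2$. The total mass of $W$ is then at most $1+|A|\eta^2\le1+\eta$, so that of $(1-\eta)W$ is at most one.

By step 3, the conditional law of $T(t)$ given $X$ always has the form $Q+R\delta_t$. Here $Q$ is a subprobability measure on $[0,2n]$, $0\le R\le1$, and both are determined by the path up to $3n$. We have just shown that $Q=(1-\eta)W^*$ on $\Gamma$.

Introduce the non-increasing function
$$\beta(u)=\sum_y\pi(y)\|\mathrm P_y(X(u)\in\cdot)-\pi\|.$$
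For a set $B$ of paths, take $G=I_B-\mathrm P_\pi(X\in B)$. The right side of (2) is at most $K\beta(n)$ in absolute value, and so
$$\Big|\mathrm E\int G(X_u)\,Q(du)\Big|\le K\beta(n)+(2+2|A|)\mathrm P(\Gamma^c).$$
Since $\mathrm P(X(3n)=y)\le K\pi(y)$, conditioning on the path up to $3n$ gives $|\mathrm E[RG(X_t)]|\le K\beta(n)$. Adding the two bounds, and using $2+2|A|\le3/\eta$, we obtain
$$\epsilon(t)\le2K\beta(n)+3K\eta^{-1}\mathrm P_\pi(\Gamma^c). \tag{3}$$

It remains to handle the infinitely many states that may appear in $\Gamma$. Put
$$D(t,x)=\sup_{B\subseteq S}\mathrm P_\pi\Big(\sup_{u\le t}\Big|\int_0^u\big(I(X(v)\in B)-\pi(B)\big)dv\Big|>x\Big).$$
Make each state of mass greater than $\eta^2/8$ a cell by itself. Collect the other states one at a time, closing a cell as soon as its mass exceeds $\eta^2/8$. At most one cell is never closed. This partitions $S$ into at most $9\eta^{-2}$ cells, each of which is a singleton or has mass at most $\eta^2/4$.

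Suppose that, for every cell, the inner supremum in the definition of $D$ is at most $\eta^2n/8$. Then $|\varphi_u(B)-\pi(B)|\le\eta^2/4$ for every cell $B$ and all $u\le2n$. For $y$ in a cell of mass at most $\eta^2/4$, both $\varphi_u(y)$ and $\pi(y)$ lie in $[0,\eta^2/2]$. Thus $\Gamma$ occurs, and
$$\mathrm P_\pi(\Gamma^c)\le9\eta^{-2}D(t,\eta^2t/32).$$
Together with (3), this proves our first result.

**Theorem 1** *Let $X$ be an irreducible positive recurrent continuous-time Markov chain on a countable state space, with any initial distribution. If $\eta(t)\in(0,1/2]$ and $\eta(t)\to0$, then steps 1–3 define a rule with properties a–d. It can be coupled with the Glynn–Iglehart rule so that, almost surely, $T(t)=T^{GI}(t)$ for all large $t$. If $K<\infty$, then for every $t>0$ and $\eta\in(0,1/2]$,*
$$\epsilon(t)\le2K\beta(t/4)+27K\eta^{-3}D(t,\eta^2t/32). \tag{4}$$

The new rule thus deletes, in the limit, exactly as much as the old one. Its error, however, is controlled by the probability of a large fluctuation of the empirical distribution, while that of $T^{GI}$ reflects the size of a typical fluctuation.

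## 3 Upper Bounds on the Error of the Rule

We shall estimate (4) under each of two hypotheses:
$$\mathrm E_oe^{\gamma\tau}<\infty\quad\text{for some }\gamma>0; \tag{5}$$
$$\mathrm P_o(\tau>x)=O(x^{-1-\kappa})\quad\text{for some }\kappa>0. \tag{6}$$
Positive constants $c,C$ may depend on the chain and may change from line to line.

Doeblin's coupling reduces $\beta$ to $D$. Take a finite set $B$ with $\pi(B)\ge5/6$, and run two independent stationary copies of $X$. Outside an event of probability at most $2D(u,u/6)$, each spends at least $2u/3$ of $[0,u]$ in $B$. The pair then spends at least $u/3$ in $B\times B$.

Start a trial when the pair is first in $B\times B$. Start each later trial at the first such time that is at least one unit after the previous start. Outside the exceptional event, at least $\lceil u/3\rceil$ trials start by time $u$. Each trial leaves both copies at $o$ one unit later with conditional probability at least $\min_{y\in B}\mathrm P_y(X(1)=o)^2>0$. The coupling inequality gives
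$$\beta(u+1)\le2D(u,u/6)+e^{-cu}. \tag{7}$$

To estimate $D$, let $t\ge1$, $0<\theta\le1$ and $x=\theta t/3$. After $H(o)$, split the path into i.i.d. cycles with lengths $\tau_1,\tau_2,\dots$ distributed as $\tau$. For $B\subseteq S$, let $Y_i$ be the integral of $I(X(v)\in B)-\pi(B)$ over the $i$th cycle. Then $|Y_i|\le\tau_i$, and $\mathrm EY_i=0$ by (1).

Choose $N=\lceil c_0t\rceil$ with $c_0=-2/\log\mathrm E_oe^{-\tau}$. Markov's inequality gives $\mathrm P(\tau_1+\dots+\tau_N\le t)\le e^{-t}$. Also, (1) gives $\mathrm P_\pi(H(o)>x)\le\mathrm E_o[\tau-x]^+/\mathrm E_o\tau$. Separating the initial segment, the complete cycles and the last incomplete cycle, we find
$$D(t,\theta t)\le e^{-t}+\frac{\mathrm E_o[\tau-x]^+}{\mathrm E_o\tau}+N\mathrm P_o(\tau>x)+\sup_B\mathrm P\Big(\max_{k\le N}\Big|\sum_{i\le k}Y_i\Big|>x\Big). \tag{8}$$

Assume (5). For $|\lambda|\le\gamma/2$, uniformly in $B$,
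$$\mathrm Ee^{\lambda Y_1}\le1+\lambda^2\mathrm E_o[\tau^2e^{\gamma\tau/2}]\le e^{C\lambda^2}.$$
By Doob's inequality, the last term of (8) is at most $2\exp(-\lambda x+CN\lambda^2)$ for $0\le\lambda\le\gamma/2$. Take $\lambda$ to be a small constant multiple of $\theta$. The other terms of (8) are at most $Cte^{-c\theta t}$, and hence
$$D(t,\theta t)\le C\theta^{-1}e^{-c\theta^2t}. \tag{9}$$

Assume instead (6). We use the truncation method of Fuk and Nagaev [4]. Fix $1<p<\min(2,1+\kappa)$, and put $r=\kappa/(p-1)>1$ and $z=x/r$. For $\lambda\ge0$ and $v\le z$,
$$e^{\lambda v}\le1+\lambda v+(|v|/z)^pe^{\lambda z}.$$
For $0\le v\le z$, this follows from the power series. For $v<0$, it follows from $e^{\lambda v}-1-\lambda v\le|\lambda v|^p$ and $(\lambda z)^p\le e^{\lambda z}$.

Apply this to $V_i=Y_i\wedge z$, which has non-positive mean and satisfies $|V_i|\le\tau_i$. With $\xi=Nz^{-p}\mathrm E_o\tau^p$, we get $\mathrm Ee^{\lambda V_i}\le\exp(\xi e^{\lambda z}/N)$. If $\xi<1$, choose $e^{\lambda z}=1/\xi$. The maximal inequality for non-negative supermartingales then gives
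$$\mathrm P\Big(\max_{k\le N}\sum_{i\le k}V_i>x\Big)\le e^{1-\lambda x}=e\xi^r.$$
The bound $e\xi^r$ is trivial if $\xi\ge1$, and the same argument applies to $-Y_i$. The last term of (8) is therefore at most $N\mathrm P_o(\tau>z)+2e\xi^r$. Since $\xi\le C\theta^{-p}t^{1-p}$ and $pr=\kappa+r>\kappa+1$, we conclude that
$$D(t,\theta t)\le C\theta^{-pr}t^{-\kappa}. \tag{10}$$

Insert (7), together with (9) or (10), into (4). For $t\ge8$ and all $\eta\in(0,1/2]$,
$$\epsilon(t)\le\begin{cases}CK\eta^{-5}e^{-c\eta^4t}&\text{under (5),}\\ CK\eta^{-3-2pr}\,t^{-\kappa}&\text{under (6).}\end{cases} \tag{11}$$

Now let $s(t)\ge1$ satisfy $s(t)=o(t)$, and choose
$$\eta(t)=\frac1{\log(e^2+t/s(t))}. \tag{12}$$
Every power of $1/\eta$ is negligible compared with every positive power of $t/s$. The second line of (11) is thus $o(s^{-\kappa})$. For the first line, put $\omega=\eta^4t/s$. Then $\omega\to\infty$, and $\eta^{-5}\le\omega$ eventually. The bound is at most $CK\omega e^{-c\omega s}$, which is $o(e^{-s})$ because $s\ge1$. We have arrived at the main theorem.

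**Theorem 2** *Let $s(t)\ge1$ be any function with $s(t)=o(t)$. The rule given by steps 1–3 and (12) uses no information about the chain beyond the observed path. It has properties a–d for every irreducible positive recurrent continuous-time Markov chain on a countable state space. If $K<\infty$, and in particular for any fixed initial state, then*

*(i) $\epsilon(t)=o(e^{-s(t)})$ under (5);*

*(ii) $\epsilon(t)=o(s(t)^{-\kappa})$ under (6).*

For example, a single rule has error $o(e^{-t/\log\log t})$ for every chain satisfying (5). We know of no earlier tight data-driven rule whose error on this class was shown to decay faster than every power of $t$.

The rule discards the entire run with small probability. This can be avoided by using $h=t\wedge\sqrt{ts(t)}$ as the horizon, with $\eta=1/\log(e^2+h/s(t))$. Since $h/s(t)\to\infty$, (11) gives the same rates, and the deleted length is always at most $h=o(t)$.

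Glynn [5] points out that total variation bounds do not by themselves control bias. For averages of fixed length, a moment assumption suffices. Let $f\in L^k(\pi)$ with $1<k<\infty$, let $v\ge t$, and put $F(X)=v^{-1}\int_0^vf(X(u))\,du$. Then
$$|F(X_{T(t)})|\le v^{-1}\int_0^{2v}|f(X(u))|\,du,$$
so $F(X_{T(t)})$ has $L^k$ norm at most $2K^{1/k}\|f\|_{L^k(\pi)}$. Under $\mathrm P_\pi$, the norm of $F(X)$ is at most $\|f\|_{L^k(\pi)}$. The positive and negative parts of $\mathrm P(X_{T(t)}\in\cdot)-\mathrm P_\pi(X\in\cdot)$ each have mass $\epsilon(t)$, and are dominated by the respective laws. Hölder's inequality, applied to each part, gives the following.

**Corollary 1** *For $f\in L^k(\pi)$, $1<k<\infty$, and $v\ge t$,*
$$\Big|\mathrm E\,\frac1v\int_{T(t)}^{T(t)+v}f(X(u))\,du-\sum_y\pi(y)f(y)\Big|\le3K^{1/k}\|f\|_{L^k(\pi)}\,\epsilon(t)^{1-1/k}.$$

Countability can be dropped when regenerations are observed. Let $Z=(Z(j):j\ge0)$ take values in a Polish space and consist of i.i.d. cycles, the first starting at $0$, whose length $\sigma$ has finite mean. If $\sigma\equiv1$, then $Z$ is i.i.d. and every shift independent of $Z$ is exact. Otherwise, the number of steps $\mathcal A(j)$ since the latest regeneration is an irreducible positive recurrent chain with at least two states.

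Put $X(u)=\mathcal A(\mathcal N(u))$, where $\mathcal N$ is an independent unit-rate Poisson process. The return time of $X$ to $0$ is a sum of unit exponentials. Their number is a geometric variable plus an independent copy of $\sigma$ conditioned on $\sigma\ge2$. Hence $X$ inherits (5) or (6) from $\sigma$.

Given $X$, the sequence $Z$ can be generated in two stages. First insert the unseen transitions $0\to0$, as a Poisson process of rate $\mathrm P(\sigma=1)$ during the sojourns at $0$. Then fill in the cycles independently, each from its conditional law given its length. Since $X(u)$ records the age, this produces the shifted sequence $Z_{\mathcal N(u)}$ from $X_u$ by a kernel that does not depend on $u$. The kernel maps the stationary law of $X$ to that of $Z$.

Apply our rule to $X$ with horizon $t/2$ and with $s(2\,\cdot)$ in place of $s$. Given $X$, the time $T(t/2)$ is independent of $(Z,\mathcal N)$. Kernels do not increase total variation, so $Z_{\mathcal N(T(t/2))}$ is within $\epsilon(t/2)$ of stationarity. Return $\mathcal N(T(t/2))$ if $\mathcal N(t/2)\le t$, and return $0$ otherwise. This rule is tight, uses only the regenerations up to $t$, and adds at most $e^{-ct}$ to the error.

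**Corollary 2** *For regenerative sequences $Z$ as above, there is a rule based only on the observed regeneration epochs that has properties a–d. It satisfies (i) and (ii) of Theorem 2, with $\sigma$ in place of $\tau$. Aperiodicity is not required.*

## 4 Lower Bounds for Arbitrary Tight Rules

By (7), (9) and (10), the non-tight choice $T(t)=t/2$ has error $O(e^{-ct})$ under (5) and $O(t^{-\kappa})$ under (6). Theorem 2 comes arbitrarily close to these rates without reaching them. We now show that this gap is unavoidable.

Start the chain at $o$, and let $T=T(t)$ be any rule satisfying a, b and d. It may depend on the generator. Since $T(t)/t$ is bounded and tends to zero in probability,
$$\mathrm E_oT(t)=o(t). \tag{13}$$
A stationary path may begin in the middle of a long, rare excursion, which gives it an extra chance of containing one. We shall see that a short shift cannot supply this extra chance.

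Let $\nu$ be the jump rate out of $o$, and let $\ell(u)$ be the time spent at $o$ during $[0,u]$. Indexed by $\ell$, the excursions away from $o$ form a Poisson process of rate $\nu$. Declare some measurable set of finite path segments *marked*, in such a way that a segment is marked whenever one of its terminal pieces is. Put
$$q=\nu\,\mathrm P(\text{an excursion is marked}),$$
$$p_0=\mathrm P_\pi\big(X(0)\ne o,\ (X(u):u<H(o))\text{ is marked}\big).$$
Let $\Lambda$ be the Lebesgue measure of the set of times in an excursion from which the rest of that excursion is marked. Since $\pi(o)=1/(\nu\mathrm E_o\tau)$, formula (1) gives
$$p_0=\nu\pi(o)\,\mathrm E\Lambda. \tag{14}$$

Let $B$ be the set of paths having no marked excursion of index at most $t$. An initial segment away from $o$ counts as an excursion of index $0$. By the strong Markov property,
$$\mathrm P_\pi(X\in B)=(1-p_0)e^{-qt}.$$

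On the other hand, $X_T\in B$ whenever $X$ has no marked excursion of index at most $t+\ell(T)$. Because $\ell(t)\le t$, the excursions of index at most $t$ determine the path on $[0,t]$. By a and b, these excursions and $\ell(T)$ are jointly independent of the excursions of index greater than $t$. Therefore
$$\mathrm P_o(X_T\in B)\ge\mathrm E_o\big[I(X\in B)e^{-q\ell(T)}\big]\ge e^{-qt}-q\,\mathrm E_oT.$$
Subtracting, we obtain
$$\epsilon(t)\ge p_0e^{-qt}-q\,\mathrm E_oT(t). \tag{15}$$

We apply (15) with two choices of marks. Say that $X$ has *bounded rates* if, for some $M<\infty$ and $\rho\in(0,1]$, the total jump rate from each state is at most $M$ and every non-zero transition rate is at least $\rho M$. Suppose that this holds and that $S$ is infinite. Each state has at most $1/\rho$ successors, so there are states at every distance from $o$ in the directed transition graph.

For $h\ge2$, mark the segments that visit a state at distance at least $h$ from $o$. An excursion can follow a shortest path to a state at distance $h$, so $q\ge\nu\rho^h$. Once begun, an excursion needs at least $h-1$ more jumps to reach distance $h$. Put $b=\rho^2/(4eM)$. Comparison with a Poisson process of rate $M$ shows that the probability of making these jumps within time $bh$ is at most
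$$\frac{(Mbh)^{h-1}}{(h-1)!}\le(2eMb)^{h-1}\le\frac{\rho^h}2\le\frac q{2\nu}.$$
Thus $\mathrm P(\Lambda\ge bh)\ge q/(2\nu)$. By (14), $p_0\ge c_1hq$, where $c_1=\pi(o)b/2$.

Fix $\theta>0$ and take $h=\lceil\theta t\rceil$. From $p_0\le1$ we get $qt\le1/(c_1\theta)$. By (13) and (15),
$$\epsilon(t)\ge q\big(c_1\theta t\,e^{-1/(c_1\theta)}-o(t)\big)\ge\nu\rho^{\lceil\theta t\rceil}$$
for large $t$. Since $\theta$ is arbitrary, $t^{-1}\log\epsilon(t)\to0$.

For the second choice, drop the assumption of bounded rates. Suppose that $\mathrm P_o(\tau>x)\asymp x^{-1-\kappa}$, meaning that the ratio is bounded above and below by positive constants for large $x$. The duration $\zeta$ of an excursion has a tail of the same order, because
$$\mathrm P_o(\tau>2x)-e^{-\nu x}\le\mathrm P(\zeta>x)\le\mathrm P_o(\tau>x).$$
Fix $\theta>0$ and mark the segments lasting longer than $\theta t$. Then $q=O(t^{-1-\kappa})$, so $qt\to0$ and $q\,\mathrm E_oT(t)=o(t^{-\kappa})$. For large $t$, (14) gives
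$$p_0=\nu\pi(o)\mathrm E[\zeta-\theta t]^+\ge\nu\pi(o)\,\theta t\,\mathrm P(\zeta>2\theta t)\ge c(\theta t)^{-\kappa},$$
with $c$ independent of $\theta$. By (15), $\liminf t^\kappa\epsilon(t)\ge c\theta^{-\kappa}$. Letting $\theta\downarrow0$ completes the proof of the following theorem.

**Theorem 3** *Let $X(0)=o$, and let $T(t)$ be any rule satisfying a, b and d, possibly depending on the generator.*

*(i) If $S$ is infinite and $X$ has bounded rates, then $t^{-1}\log\epsilon(t)\to0$.*

*(ii) If $\mathrm P_o(\tau>x)\asymp x^{-1-\kappa}$ for some $\kappa>0$, then $t^\kappa\epsilon(t)\to\infty$.*

Call a function $\psi$ with values in $(0,1]$ *attainable* if some rule satisfying a–d has $\epsilon(t)=O(\psi(t))$. Theorem 3 gives necessary conditions for attainability. Theorem 2, with $s=1\vee\log(1/\psi)$ or $s=\psi^{-1/\kappa}$, shows that they are sufficient in the following cases.

**Corollary 3** *Let $X(0)=o$.*

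*(i) For an infinite chain with bounded rates that satisfies (5), $\psi$ is attainable if and only if $\log\psi(t)=o(t)$.*

*(ii) If $\mathrm P_o(\tau>x)\asymp x^{-1-\kappa}$, then $\psi$ is attainable if and only if $t^\kappa\psi(t)\to\infty$.*

*In both cases, every attainable rate is attained by the data-driven rule of Section 2.*

Part (i) covers the stable M/M/1 and M/M/$c$ queues. Part (ii) covers, for instance, the chain that jumps from $0$ to $j\ge1$ at rate $j^{-2-\kappa}$ and from $j$ to $j-1$ at rate one. In both classes, knowing the generator does not enlarge the set of attainable rates.

These results have two limitations. The constants in (11) depend on the chain, so they do not certify the accuracy of a particular run; the negative results of [2] rule out an a priori guarantee over all countable chains. Also, Theorem 2 is not optimal for every individual chain. For a finite chain of known size, the exact methods of [2, 8, 10] apply, and the obstruction in Theorem 3 is absent.

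## References

[1] Asmussen, S. (2003). *Applied Probability and Queues*, 2nd ed. Springer, New York.

[2] Asmussen, S., Glynn, P.W., and Thorisson, H. (1992). Stationarity detection in the initial transient problem. *ACM Transactions on Modeling and Computer Simulation 2*, 130–157.

[3] Awad, H.P. and Glynn, P.W. (2006). On an initial transient deletion rule with rigorous theoretical support. *Proc. of the 2006 Winter Simulation Conference*.

[4] Fuk, D.Kh. and Nagaev, S.V. (1971). Probability inequalities for sums of independent random variables. *Theory of Probability and Its Applications 16*, 643–660.

[5] Glynn, P.W. (1995). Two approaches to the initial transient problem. In *Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing*, Lecture Notes in Statistics 106, Springer, New York, 49–57.

[6] Glynn, P.W. and Iglehart, D.L. (1987). A new initial bias deletion rule. *Proc. of the 1987 Winter Simulation Conference*, 318–319.

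[7] Holroyd, A.E. and Peres, Y. (2005). Extra heads and invariant allocations. *Annals of Probability 33*, 31–52.

[8] Lovász, L. and Winkler, P. (1995). Exact mixing in an unknown Markov chain. *Electronic Journal of Combinatorics 2*, R15.

[9] Mörters, P. and Redl, I. (2014). Skorokhod embeddings for two-sided Markov chains. arXiv:1407.4734.

[10] Propp, J.G. and Wilson, D.B. (1998). How to get a perfectly random sample from a generic Markov chain and generate a random spanning tree of a directed graph. *Journal of Algorithms 27*, 170–217.

[11] Wang, R.J. and Glynn, P.W. (2016). On the marginal standard error rule and the testing of initial transient deletion methods. *ACM Transactions on Modeling and Computer Simulation 27*, Article 1.
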